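# The Feedback Threshold of Discrete Universal Denoising

Claude

*Autonomous unpublished manuscript*

**Abstract**

Regret bounds for universal denoising assume that the noiseless sequence is fixed before the noise is drawn. We ask how much the sequence may react to the noise. Suppose that its source learns $b$ bits about past channel outputs in every $k$ channel uses, and that the denoiser competes with $k$-th order sliding window denoisers. We show that there is a sharp threshold at $b=\frac12\log_2 k$. Below it, the minimax regret vanishes as $k$ grows, given enough data. Above it, no amount of data helps, and the regret tends to the worst-case loss of a fixed symbol-by-symbol rule.

The result covers all binary-input channels with distinct rows and all invertible channels with positive entries. The Discrete Universal Denoiser (DUDE) does not attain the threshold: a single bit per window defeats it.

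## 1 Introduction

A denoiser observes the output of a known discrete memoryless channel and tries to reconstruct its input. The DUDE [2] does this almost as well as the best $k$-th order sliding window denoiser, on every individual sequence. For length $n$ and alphabet size $M$, its regret is $\mathcal O(\sqrt{kM^{2k}/n})$. Viswanathan and Ordentlich [1] proved that the order $n^{-1/2}$ cannot be improved. Their hard sources are the *loss-neutral* distributions, under which two different denoisers tie.

These results are modeled on universal compression, where a guarantee for all individual sequences also covers adaptively generated ones. In denoising the two notions can differ, because there is noise to react to. It is then natural to ask whether the limits in [1] survive when the source can observe the channel, and how much it has to observe before they change.

We answer this question for a source that receives $b$ bits of feedback per $k$ symbols. One bit already turns the ties of [1] into a regret of order at least $1/k$ that does not decay with $n$. Our main result is that the damage is nevertheless small for long windows, as long as $b$ is slightly below $\frac12\log_2k$. Once $b$ is slightly above this value, the regret is as large as it can be. On a binary symmetric channel, for instance, some sliding window denoiser then removes almost all the noise, while no universal denoiser removes more than a vanishing fraction of it.

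Other work has treated unknown window lengths [3], switching benchmarks [4], limited lookahead [5], and unknown channels [6, 7]. To our knowledge, a source that reacts to the noise has not been considered. Two papers are closest to ours. In [6], different source–channel pairs produce the same output law. Here the channel is known and invertible, and feedback alone creates the ambiguity. Ordentlich [8] showed by a parity example that the usual unbiased loss estimator need not concentrate, and repaired it for the binary symmetric channel by randomizing the denoisers. Our Example 2 borrows the use of parity.

The proofs use several known ideas. The lower bound combines soft covering [9] with an ideal cipher in Shannon's sense [10], obtained by homophonic substitution [11]. The same step of making a posterior uniform underlies posterior matching [12]. The upper bound conditions on a few random coordinates, as in [13, 14], and takes a union bound over feedback transcripts, as in adaptive data analysis [15].

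Section 2 gives the definitions. Section 3 states the main result and proves the lower bounds. Section 4 constructs a denoiser that attains the threshold. Section 5 treats the DUDE and the scope of the assumptions.

## 2 Notation

The input and reconstruction alphabet is $\mathcal A$, of size $M\ge2$, and the output alphabet is a finite set $\mathcal Z$. The channel matrix $\mathbf\Pi$ has nonzero columns $\pi_z$, and the loss matrix $\Lambda$ has columns $\lambda_a$. For strings we write $\mathbf\Pi(z|x)=\prod_i\mathbf\Pi(x_i,z_i)$. Componentwise multiplication is denoted by $\odot$, and $\mathbf P_{X|Y}$ is the conditional probability vector of $X$ given $Y$. Entropies are in nats.

A column is *positive* if all its entries are positive, and *degenerate* if only one is. We call $\mathbf\Pi$ *standard* if it has rank $M$ and every column is positive or degenerate. Every binary-input channel with distinct rows is standard, as is every invertible channel with positive entries.

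Adding a constant to a row of $\Lambda$ does not change any regret. After rescaling, we may therefore assume that $0\le\Lambda\le1$ and that every row contains a zero. The Bayes envelope $U(\mathbf v)=\min_a\lambda_a^T\mathbf v$ is positively homogeneous and 1-Lipschitz for $\|\cdot\|_1$. Let

$$D_{\rm opt}(\mathbf P)=\sum_zU(\mathbf P\odot\pi_z),\qquad \Delta=\max_{\mathbf P}D_{\rm opt}(\mathbf P).$$

Thus $D_{\rm opt}(\mathbf P)$ is the Bayes loss for an i.i.d. source with marginal $\mathbf P$.

Following [1], $\mathbf P$ is *loss-neutral* if, for some $t\in\mathcal Z$ and $u,v\in\mathcal A$,

$$\lambda_u^T(\mathbf P\odot\pi_t)=\lambda_v^T(\mathbf P\odot\pi_t)=U(\mathbf P\odot\pi_t),\qquad(\lambda_u-\lambda_v)\odot\mathbf P\odot\pi_t\ne0. \tag{1}$$

The pair $(\mathbf\Pi,\Lambda)$ is *neutralizable* if such a $\mathbf P$ exists. This implies $\Delta>0$. For all other pairs, denoising is trivial [1].

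A *strategy* $\sigma$ consists of integers $b_1,\dots,b_n\ge0$ and deterministic maps

$$F_i=\phi_i(Z^i)\in\{0,1\}^{b_i},\qquad X_i=\sigma_i(F^{i-1})\in\mathcal A .$$

Given the past, $Z_i$ has distribution $\mathbf\Pi(X_i,\cdot)$. The class $\Sigma_{k,b}$ consists of the strategies for which any $k$ consecutive $b_i$ sum to at most $b$. In particular, $\Sigma_{k,0}$ is the set of individual sequences.

A denoiser $\hat X^n$ sees only $Z^n$, and may randomize. Its loss is

$$L_{\hat X^n}=\frac1{n-2k}\sum_{i=k+1}^{n-k}\Lambda\big(X_i,\hat X^n(Z^n)[i]\big).$$

Let $\mathcal S_k$ be the set of maps $f:\mathcal Z^{2k+1}\to\mathcal A$, and let $L_f$ be the loss of the denoiser that outputs $f(Z_{i-k}^{i+k})$ at time $i$. The two regrets of [1] become

$$\hat R_{k,b}(\hat X^n)=\max_{\sigma\in\Sigma_{k,b}}E_\sigma\Big[L_{\hat X^n}-\min_{f\in\mathcal S_k}L_f\Big],\qquad
\bar R_{k,b}(\hat X^n)=\max_{\sigma\in\Sigma_{k,b}}\Big(E_\sigma[L_{\hat X^n}]-\min_{f\in\mathcal S_k}E_\sigma[L_f]\Big).$$

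If a pair $(\sigma,f)\in\Sigma_{k,b}\times\mathcal S_k$ is drawn at random before transmission, then

$$\hat R_{k,b}(\hat X^n)\ge\bar R_{k,b}(\hat X^n)\ge E[L_{\hat X^n}]-E[L_f]. \tag{2}$$

Taking an i.i.d. source shows that both regrets are nonnegative.

By the minimax theorem, some randomized symbol-by-symbol rule has expected loss at most $\Delta$ for every input symbol. Feedback does not affect this guarantee, so

$$\min_{\hat X^n}\hat R_{k,b}(\hat X^n)\le\Delta. \tag{3}$$

## 3 Main Result

**Theorem 1.** Let $\mathbf\Pi$ be standard and $(\mathbf\Pi,\Lambda)$ neutralizable. Let $k\to\infty$, with $b$ and $n>2k$ depending on $k$.

(a) If $\frac12\log_2k-\frac32\log_2\ln k-b\to\infty$ and $n/(k|\mathcal Z|^{2k})\to\infty$, then $\min_{\hat X^n}\hat R_{k,b}$ and $\min_{\hat X^n}\bar R_{k,b}$ both tend to $0$.

(b) If $b-\frac12\log_2k\to\infty$, then both tend to $\Delta$, however fast $n$ grows.

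Part (b) follows from (3) and Theorem 3 below, and part (a) follows from Theorem 6. We begin with a single bit, where the mechanism is easiest to see.

### 3.1 One bit of feedback

**Example 1.** Consider the binary symmetric channel with crossover probability $0<\delta<1/2$ and Hamming loss, so that $\Delta=\delta$. Let $k=b=1$. Draw a uniform key bit $S$ and i.i.d. Bernoulli($\delta$) bits $G_i$. Ordinarily the source sends $X_i=G_i$. When an ordinary symbol is received as 1, the next symbol is instead an *echo*, $X_{i+1}=X_i\oplus S$.

The Bernoulli($\delta$) distribution is loss-neutral: an ordinary symbol received as 1 is a fair bit. Given the ordinary outputs, the echoes are therefore i.i.d. fair bits, and they are jointly independent of any one ordinary input. Every denoiser thus has expected loss at least $\delta$ on both kinds of symbol.

With knowledge of $S$, use $z_i\wedge(z_{i-1}\vee z_{i+1})$ if $S=0$, and $z_i\wedge\neg z_{i+1}$ if $S=1$. Consider the ten Bernoulli($\delta$) variables given by the $G_j$ and the channel flips at times $i-3,\dots,i+1$. The rule is correct at time $i$ whenever at most one of them equals 1. By (2), for every $n$ and every denoiser,

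$$\bar R_{1,1}(\hat X^n)\ge\delta-45\delta^2. \qquad\square$$

Any loss-neutral distribution can hide a key in a similar way.

**Theorem 2.** Let $\mathbf\Pi$ have rank $M$ and let $(\mathbf\Pi,\Lambda)$ be neutralizable. There is $c>0$ such that, for all $k\ge1$, $n>2k$ and $\hat X^n$,

$$\bar R_{k,1}(\hat X^n)\ge \frac{c}{k+1}.$$

**Proof.** Take $\mathbf P,t,u,v$ as in (1), and put $\alpha=\lambda_u-\lambda_v$ and $\mathbf w=\alpha\odot\mathbf P\odot\pi_t$. The entries of $\mathbf w$ sum to zero, $|\mathbf w|\le\mathbf P$ componentwise, and $\alpha^T\mathbf w>0$. The vector $\mathbf y=\mathbf\Pi^T\mathbf w$ is nonzero, and its entries also sum to zero.

Draw a uniform sign $S$, and mark the times in a uniformly chosen residue class modulo $k+1$. At a marked time $i$, feed back whether $Z_i=t$. If so, draw $X_{i+1}$ from $\mathbf P+S\alpha[X_i]\mathbf w$. Draw all other inputs independently from $\mathbf P$. The randomness for these draws can be fixed in advance, so (2) applies.

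Given $S$ and the marks, the pairs $(i,i+1)$ with $i$ marked and the remaining single times are mutually independent. For marked $i$,

$$\Pr(X_i=x,Z_i=t,X_{i+1}=x'\mid S)=\mathbf P[x]\pi_t[x]\mathbf P[x']+S\,\mathbf w[x]\mathbf w[x']. \tag{4}$$

Summing over $x$ removes the last term. Hence $X_{i+1}$ has law $\mathbf P$ and is independent of $(Z_i,S)$, and $Z^n$ is independent of $S$. Given $Z^n$, $S$ and the marks, the posterior of any input is its posterior under the i.i.d. source, plus a term proportional to $S$. This term averages to zero, so $E[L_{\hat X^n}]\ge D_{\rm opt}(\mathbf P)$.

Let $f$ give the symbol-by-symbol Bayes response when $z_i\ne t$. When $z_i=t$, let it output $u$ if $S\mathbf y[z_{i+1}]<0$, and $v$ otherwise. Its expected loss at time $i$ is

$$D_{\rm opt}(\mathbf P)+E\big[\alpha[X_i]\,1(Z_i=t,\ S\mathbf y[Z_{i+1}]<0)\big].$$

If $i$ is unmarked, the last term vanishes by independence and (1). If $i$ is marked, it equals $-\frac12(\alpha^T\mathbf w)\|\mathbf y\|_1$ by (4). This proves the theorem with $c=\frac12(\alpha^T\mathbf w)\|\mathbf y\|_1$. □

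### 3.2 Logarithmic feedback

**Theorem 3.** Suppose that the rows of $\mathbf\Pi$ are not all equal, and let $0<\epsilon<\Delta$. There is $C=C(\mathbf\Pi,\Lambda,\epsilon)$ such that, whenever $k\ge C$, $2^b\ge C$ and $n>2k$, every denoiser satisfies

$$\bar R_{k,b}(\hat X^n)\ge(\Delta-\epsilon)\min\Big\{1,\frac{2^b}{C\sqrt k}\Big\}.$$

The source will send a word from a random code that is slightly too large to decode. It then discloses just enough of the word's index to leave a list of candidates whose size is a large constant. Such a list is almost useless for estimating any single symbol. Finally it names the true candidate, encrypted with a key of constant size.

To know how much to disclose, the source needs the log-likelihood ratio of the received block to within a constant. This quantity fluctuates on the scale $\sqrt k$, which accounts for the $\frac12\log_2k$ bits.

We first analyze one block of length $m$. Put $\eta=\epsilon/6$, and fix $\mathbf P$ of full support with $D_{\rm opt}(\mathbf P)\ge\Delta-\eta$. Let $X\sim\mathbf P^m$, let $Z$ be the channel output, and let $\mathbf Q$ be the law of $Z$. Define the *level*

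$$\ell(x,z)=\Big\lceil\log_2\frac{\mathbf\Pi(z|x)}{\mathbf Q(z)}\Big\rceil,$$

with value $-\infty$ if $\mathbf\Pi(z|x)=0$. Write $\ell=\ell(X,Z)$ and $p(z,l)=\Pr(Z=z,\ell=l)$.

Let $I>0$ be the single-letter mutual information in bits, and let $\mathcal L$ be the set of integers within $K\sqrt m$ of $mI$. By Chebyshev's inequality, we can fix $K\ge1$ so that $\Pr(\ell\notin\mathcal L)\le\eta$. We have $|\mathcal L|\le3K\sqrt m$, and all members of $\mathcal L$ are positive for large $m$.

There are a constant $K_0\ge1$ and a number $\nu=\nu_m\ge1$ such that

$$\sum_z\sum_{l\in\mathcal L}\sqrt{\mathbf Q(z)p(z,l)}\le K_0\sqrt\nu,\qquad\sum_{z,l}\frac{p(z,l)^2}{\mathbf Q(z)}\le\frac{K_0}{\nu}. \tag{5}$$

To see this, suppose first that the nonzero entries within each column of $\mathbf\Pi$ are equal. Then $\ell$ is a function of $Z$, and $\nu=1$ works. Otherwise take $\nu=\sqrt m$. The first bound follows from Cauchy–Schwarz. The second sum is $\Pr(\ell(X,Z)=\ell(X',Z))$, where $X'$ is a conditionally independent copy of $X$ given $Z$. This event implies

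$$\Big|\sum_{i=1}^m\log_2\frac{\mathbf\Pi(X_i,Z_i)}{\mathbf\Pi(X_i',Z_i)}\Big|<1.$$

The summands are i.i.d., bounded and nonconstant, so the Berry–Esseen theorem bounds the probability by $\mathcal O(m^{-1/2})$.

Set $A=MK_0^2/\eta^2$ and $V=\lceil4AK_0/\eta\rceil$. Neither depends on $m$. Choose the integer $r$ with $A\nu\le2^r<2A\nu$, and let $J=r+\max\mathcal L$. Draw a codebook $\mathcal C=\{x(w):w\in\{0,1\}^J\}$ of independent words with law $\mathbf P^m$. Draw a uniform index $W$ and send $X=x(W)$. The pair $(X,Z)$ has the same law as before.

When $\ell\in\mathcal L$, let $B$ be the first $\max\mathcal L-\ell$ bits of $W$, and put $O=(\mathcal C,Z,\ell,B)$. Exactly $2^{\ell+r}$ indices have prefix $B$. Those among them with $\ell(x(w),Z)=\ell$ are the *candidates*. The posterior of $W$ given $O$ is supported on the candidates.

Divide $[0,1)$ into consecutive intervals, one per candidate, whose lengths are these posterior probabilities. Draw $\Theta$ uniformly from the interval of $W$, and let $T=\lfloor V\Theta\rfloor$. Then

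$$\text{given }O,\quad T\text{ is exactly uniform on }\{0,\dots,V-1\}. \tag{6}$$

Let $\hat W$ be the candidate whose interval contains $T/V$. For $l\in\mathcal L$, define

$$d(l)=\frac1m\sum_{i=1}^mE\big[U(\mathbf P_{X_i|O})1(\ell=l)\big],\qquad e(l)=\Pr(\ell=l,\ \hat W\ne W).$$

The next lemma says that $O$ is of almost no help in denoising, whereas $(O,T)$ almost determines $X$.

**Lemma 4.** For all sufficiently large $m$, $\ \sum_{l\in\mathcal L}(d(l)-e(l))\ge\Delta-5\eta$.

**Proof.** If $\ell(x,z)=l$, then

$$2^{l-1}\mathbf Q(z)<\mathbf\Pi(z|x)\le2^l\mathbf Q(z). \tag{7}$$

Hence $\mathbf P^m\{x:\ell(x,z)=l\}\le2^{1-l}p(z,l)/\mathbf Q(z)$. Given $(W,X,Z)$, the other codewords are still independent with law $\mathbf P^m$. By (5), the number $N$ of candidates satisfies

$$E[(N-1)1(\ell\in\mathcal L)]\le2^{r+1}\sum_{z,l}\frac{p(z,l)^2}{\mathbf Q(z)}\le4AK_0 .$$

The event $\hat W\ne W$ requires the cell $[T/V,(T+1)/V)$ to contain one of the $N-1$ division points. By (6), its conditional probability given $O$ is at most $(N-1)/V$. Therefore $\sum_le(l)\le\eta$.

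Now fix $i$, $z$ and $l\in\mathcal L$. Let $\hat{\mathbf v}_{z,l}$ be the average of $2^{l+r}$ independent copies of the vector

$$\mathbf\Pi(z|x)\,1(\ell(x,z)=l)\,\mathbf e_{x_i},\qquad x\sim\mathbf P^m,$$

where $\mathbf e_a$ is a unit vector. The subcodes belonging to the different prefixes are identically distributed. By homogeneity of $U$,

$$E\big[U(\mathbf P_{X_i|O})1(\ell=l)\big]=\sum_zE[U(\hat{\mathbf v}_{z,l})].$$

The mean of $\hat{\mathbf v}_{z,l}$ is $\mathbf v_{z,l}=\Pr(X_i=\cdot\,,Z=z,\ell=l)$. By (7), each copy has expected squared Euclidean norm at most $2^l\mathbf Q(z)p(z,l)$. Consequently

$$E\|\hat{\mathbf v}_{z,l}-\mathbf v_{z,l}\|_1\le\sqrt{M2^{-r}\mathbf Q(z)p(z,l)} .$$

By (5), these errors sum over $z$ and $l\in\mathcal L$ to at most $K_0\sqrt{M/A}=\eta$. Since also $\Pr(\ell\notin\mathcal L)\le\eta$, we obtain

$$\sum_{l\in\mathcal L}d(l)\ge\frac1m\sum_iE[U(\mathbf P_{X_i|Z,\ell})]-2\eta .$$

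The $X_i$ are independent given $Z$, and $\ell$ takes $\mathcal O(m)$ values. Thus $\sum_iI(X_i;\ell|Z)\le H(\ell)=\mathcal O(\ln m)$. By Pinsker's inequality, the average on the right is at least $D_{\rm opt}(\mathbf P)-\sqrt{2H(\ell)/m}$. This is at least $\Delta-2\eta$ for large $m$. □

A sliding window denoiser has no clock, so the blocks need a recognizable format. Cut the time axis into *frames* of length $k+1$, with a uniformly random offset. Fill the incomplete frames at the two ends with a constant symbol. Each complete frame has a *payload* of $m=k+1-\lceil k^{4/5}\rceil$ symbols, followed by a *trailer*.

The trailer uses two inputs $x_+,x_-$ with different rows in $\mathbf\Pi$. It begins with a uniformly random *marker* of length $h=\lceil k^{1/4}\rceil$, the same in all frames. Next comes a *message* of a fixed number $\mathcal O(\sqrt k)$ of bits, each repeated $h$ times. The rest is constant padding. The following lemma is proved in Appendix I.

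**Lemma 5.** Suppose that the payloads are drawn independently of the marker, and that the messages depend only on payload outputs and on randomness independent of the marker. There is a rule, depending on the marker, that recovers from $(Z_{i-k}^{i-1},Z_{i+1}^{i+k})$ the position of $i$ in its frame and the message of that frame. Its error probability is $o(k^{-1/2})$, uniformly in $n$ and $k<i\le n-k$.

**Proof of Theorem 3.** Assume $2^b\ge2V$. Let $\mathcal L'$ consist of the $\min\{|\mathcal L|,\lfloor(2^b-1)/V\rfloor\}$ levels in $\mathcal L$ with the largest values of $d(l)-e(l)$. Put $\theta=|\mathcal L'|/|\mathcal L|$. By Lemma 4,

$$\sum_{l\in\mathcal L'}(d(l)-e(l))\ge\theta(\Delta-5\eta),\qquad\theta\ge\min\Big\{1,\frac{2^b}{6KV\sqrt k}\Big\}. \tag{8}$$

*The source.* Draw one codebook $\mathcal C$ and one key $S$, uniform modulo $V$. In each frame, run the block experiment on the payload, with a fresh index and fresh randomness for $\Theta$. If $\ell\in\mathcal L'$, feed back $(\ell,T)$ at the end of the payload and send the message

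$$(\ell,\ B,\ T+S\bmod V).$$

Otherwise feed back and send the word "void". The feedback takes at most $|\mathcal L'|V+1\le2^b$ values and occurs once in $k+1$ steps. Fixing all the random choices in advance therefore gives a member of $\Sigma_{k,b}$.

*An arbitrary denoiser.* Reveal to it the offset, the marker, the codebook and all the messages. The trailer outputs then carry no further information. Let $O_j$ be the variable $O$ of frame $j$. For a void frame, let it consist of the codebook, the payload output and the fact that the frame is void.

Given all the $O_j$, the indices and variables $T_j$ of different frames are independent of each other and of $S$. In nonvoid frames each $T_j$ is uniform, by (6). Fix a frame $j_0$ and condition also on its index, and on $T_{j_0}$ if it is nonvoid. The key $S$ and the remaining $T_j$ are still independent and uniform. The whole family of ciphertexts $T_j+S$ is therefore uniform, and so is independent of the index of frame $j_0$.

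It follows that the posterior of this index, given everything revealed, is its posterior given $O_{j_0}$ alone. Averaged over the payload positions, the denoiser's expected loss is at least

$$d_0+\sum_{l\in\mathcal L'}d(l),$$

where $d_0$ is the contribution of the void event to the Bayes loss given $O_{j_0}$.

*A sliding window denoiser that knows the key.* The frame of time $i$ lies inside $[i-k,i+k]$. Let $f$ locate the frame and read its message by Lemma 5. In the trailer it then knows $X_i$ and incurs no loss. In a void payload it uses the Bayes response given $O_j$. In any other payload it subtracts $S$, computes $\hat W$, and outputs a zero-loss reconstruction of the appropriate symbol of $x(\hat W)$. Apart from the error in Lemma 5, its average payload loss is at most $d_0+\sum_{l\in\mathcal L'}e(l)$.

Each evaluated time occupies a uniformly distributed position in a complete frame. By (2) and (8),

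$$\bar R_{k,b}(\hat X^n)\ge\frac m{k+1}\,\theta(\Delta-5\eta)-o(k^{-1/2}).$$

Since $\theta\ge1/(3K\sqrt k)$, this is at least $\theta(\Delta-6\eta)$ for large $k$. The bound on $\theta$ in (8) completes the proof. □

## 4 Achieving the Threshold

**Theorem 6.** Let $\mathbf\Pi$ be standard. There is $C=C(\mathbf\Pi)$ such that, for all $k\ge2$, $b\ge0$ and $n\ge3k$, some deterministic denoiser satisfies

$$\hat R_{k,b}(\hat X^n)\le C\Big(\frac{4^b\ln^3k}{k}\Big)^{1/9}+C\sqrt{\frac{k|\mathcal Z|^{2k}}{n}} .$$

The denoiser does not need to know when feedback is sent. Like the DUDE, it minimizes an estimate of the loss. Unbiasedness, on which the DUDE relies, does not survive feedback. However, $b$ bits of feedback can increase the probability of a rare event by a factor of at most $2^b$. We therefore construct an estimate that is accurate on a block of length $m$ except with probability about $m^{-1/2}$.

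If no column of $\mathbf\Pi$ is positive, the output determines the input and the theorem is trivial. Otherwise, let $\beta>0$ be the smallest entry of any positive column.

In the next two lemmas the channel is used without feedback, $X\in\mathcal A^m$, and $Z_{\setminus j}$ is the output with its $j$-th symbol omitted. The first lemma is proved in Appendix II.

**Lemma 7.** For any distribution of $X$ and any function $Y$ of $X$ with at most $N$ values,

$$\sum_{j=1}^mI(Y;Z_j|Z_{\setminus j})\le(\ln N+\sqrt2)\sqrt{m/\beta}.$$

For $g:\mathcal Z^m\to\mathcal A^m$, write $L_g(x,z)=\frac1m\sum_j\Lambda(x_j,g(z)[j])$.

**Lemma 8.** There is $C_1=C_1(\mathbf\Pi)$ with the following property. For all $m\ge2$, $0<\epsilon\le1$ and $g$, there is $\psi_g:\mathcal Z^m\to[0,1]$ such that, for every $x\in\mathcal A^m$,

$$\sum_z\mathbf\Pi(z|x)\big(|L_g(x,z)-\psi_g(z)|-\epsilon\big)_+\le\tau\stackrel{\rm def}{=}\frac{C_1\ln m}{\epsilon^3\sqrt m}.$$

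**Proof.** The left side is convex and continuous in $\psi_g$. By the minimax theorem, it suffices to prove the bound on average over an arbitrary distribution of $X$, with $\psi_g$ allowed to depend on that distribution. We take $\psi_g(Z)=E[L_g|Z]$.

Put

$$u_j=\Lambda(X_j,g(Z)[j])-E\big[\Lambda(X_j,g(Z)[j])\,\big|\,Z\big],$$

so that $L_g-\psi_g=\bar u=\frac1m\sum_ju_j$. Let $s=\lceil9\epsilon^{-2}\ln m\rceil$. Draw $J_1,\dots,J_s$ independently and uniformly from $\{1,\dots,m\}$, independently of $(X,Z)$. Set

$$d_r=E[u_{J_r}\mid Z,J_1,\dots,J_s,X_{J_1},\dots,X_{J_{r-1}}].$$

Then $\bar u=A_1+A_2+A_3$, where

$$A_1=\bar u-\frac1s\sum_ru_{J_r},\qquad A_2=\frac1s\sum_r(u_{J_r}-d_r),\qquad A_3=\frac1s\sum_rd_r .$$

Given $(X,Z)$, the variable $A_1$ is the error in sampling $s$ numbers from $[-1,1]$. The variable $A_2$ is an average of martingale differences bounded by 1. The Hoeffding and Azuma inequalities give

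$$\Pr(|A_1|>\epsilon/3)+\Pr(|A_2|>\epsilon/3)\le4e^{-s\epsilon^2/18}\le4/\sqrt m. \tag{9}$$

To bound $d_r$, fix the indices and write $j=J_r$ and $Y=(X_{J_1},\dots,X_{J_{r-1}})$. Then

$$|d_r|\le\|\mathbf P_{X_j|Y,Z}-\mathbf P_{X_j|Z}\|_1 .$$

Let $\mathbf p=\mathbf P_{X_j|Y,Z_{\setminus j}}$ and $\mathbf p'=\mathbf P_{X_j|Z_{\setminus j}}$. The two posteriors above are the normalizations of $\mathbf p\odot\pi_{Z_j}$ and $\mathbf p'\odot\pi_{Z_j}$. They coincide if $\pi_{Z_j}$ is degenerate. If it is positive, their distance is at most $(2/\beta)\|\mathbf p-\mathbf p'\|_1$.

Since $\mathbf\Pi$ has rank $M$, there is $\kappa=\kappa(\mathbf\Pi)$ such that

$$\|\mathbf p-\mathbf p'\|_1\le\kappa\|\mathbf\Pi^T(\mathbf p-\mathbf p')\|_1=\kappa\|\mathbf P_{Z_j|Y,Z_{\setminus j}}-\mathbf P_{Z_j|Z_{\setminus j}}\|_1 .$$

For fixed indices, Pinsker's inequality now gives $E[d_r^2]\le8(\kappa/\beta)^2I(Y;Z_j|Z_{\setminus j})$. Average over $J_r$ and apply Lemma 7 with $N=M^s$. This yields $E[d_r^2]=\mathcal O(s/\sqrt m)$, and hence $E[A_3^2]=\mathcal O(s/\sqrt m)$.

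Finally, $|\bar u|\le1$ and $(a-\epsilon/3)_+\le3a^2/(4\epsilon)$. Therefore

$$(|\bar u|-\epsilon)_+\le1(|A_1|>\epsilon/3)+1(|A_2|>\epsilon/3)+\frac{3A_3^2}{4\epsilon}.$$

Taking expectations and using (9) proves the lemma. □

**Proof of Theorem 6.** Put $\epsilon=(4^b\ln^3k/k)^{1/9}$. The regret is at most 1, so by enlarging $C$ we may assume that $\epsilon\le1$ and that $k$ is large. Then $b\le\ln k$. With $m=\lceil\epsilon k/\ln k\rceil$, we have

$$2\le m\le2\epsilon k/\ln k\le k,\qquad2^b\tau\le C_1\epsilon^{-7/2}\,\frac{2^b\ln^{3/2}k}{\sqrt k}=C_1\epsilon. \tag{10}$$

Let $n'=n-2k$, so that $n'\ge\max\{k,n/3\}$. Cut the evaluated times into segments $\{t+1,\dots,t+m\}$, for $t=k,k+m,\dots$, leaving fewer than $m$ times over.

Once the $k$ outputs on each side of a segment are fixed, any $f\in\mathcal S_k$ acts on the segment as a map $g:\mathcal Z^m\to\mathcal A^m$. With this $g$, define

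$$\Psi_t(f)=\psi_g(Z_{t+1}^{t+m}),\qquad\xi_t(f)=\big|L_g(X_{t+1}^{t+m},Z_{t+1}^{t+m})-\Psi_t(f)\big|.$$

The estimates $\Psi_t(f)$ depend only on $Z^n$. Our denoiser applies an $f$ that minimizes $\sum_t\Psi_t(f)$. For every realization,

$$L_{\hat X^n}-\min_fL_f\le\frac m{n'}+\frac{2m}{n'}\max_f\sum_t\xi_t(f). \tag{11}$$

Fix $\sigma\in\Sigma_{k,b}$, and call a segment *quiet* if $b_{t+1}=\dots=b_{t+m}=0$. At most $b\lceil n'/k\rceil\le2bn'/k$ segments are not quiet.

Consider a quiet segment, fix $f$, and condition on $Z^t=z^t$. For a continuation $v\in\mathcal Z^{m+k}$ of the output, let $x(v)\in\mathcal A^{m+k}$ be the inputs chosen by $\sigma$ at times $t+1,\dots,t+m+k$. They depend on $v$ only through the feedback at times $t+m+1,\dots,t+m+k-1$. Hence $x(v)$ ranges over a set $\mathcal X$ of at most $2^b$ strings.

Write $G(x,v)\ge0$ for the value of $(\xi_t(f)-\epsilon)_+$ when these inputs are $x$ and these outputs are $v$. Then

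$$E[(\xi_t(f)-\epsilon)_+\mid z^t]=\sum_v\mathbf\Pi(v|x(v))G(x(v),v)\le\sum_{x\in\mathcal X}\sum_v\mathbf\Pi(v|x)G(x,v)\le2^b\tau .$$

In the last step $x$ is fixed. Under $\mathbf\Pi(\cdot|x)$, the final $k$ symbols of $v$ are independent of the first $m$. Conditioning on them fixes $g$, and Lemma 8 applies.

On segments that are not quiet we use $\xi_t(f)\le1$. Together with (10), this gives, for every $f$,

$$\frac m{n'}\sum_tE[\xi_t(f)|Z^t]\le\epsilon+2^b\tau+\frac{2bm}k\le(C_1+5)\epsilon. \tag{12}$$

It remains to control $\zeta_t(f)=\xi_t(f)-E[\xi_t(f)|Z^t]$, which is a function of $Z^{t+m+k}$. Split the segments into $q=1+\lceil k/m\rceil$ classes by taking every $q$-th one. Within a class, the $\zeta_t(f)$ are martingale differences, each with conditional range of length at most 1.

For a class of $N$ segments, Hoeffding's lemma and the exponential-moment bound for a maximum give

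$$E\Big[\max_f\sum_{t\text{ in the class}}\zeta_t(f)\Big]\le\sqrt{\tfrac12N\ln|\mathcal S_k|}.$$

Sum over the classes using Cauchy–Schwarz. Since $qm\le3k$ and $\ln|\mathcal S_k|=|\mathcal Z|^{2k+1}\ln M$,

$$\frac m{n'}E\Big[\max_f\sum_t\zeta_t(f)\Big]\le\sqrt{\frac{qm\ln|\mathcal S_k|}{2n'}}=\mathcal O\bigg(\sqrt{\frac{k|\mathcal Z|^{2k}}n}\bigg). \tag{13}$$

Substituting (12) and (13) in (11), and using $m/n'\le2\epsilon$, proves the theorem. □

## 5 Discussion

The DUDE cannot replace the denoiser of Theorem 6.

**Example 2.** Take the channel and loss of Example 1. In this case the DUDE changes $z_i$ only if $z_i$ is the strict minority symbol among the positions with the same two-sided context [2]. The number of such positions is at most the number of errors made by any rule that predicts $z_i$ from its context.

Use the frames of Section 3.2, with all-zero payloads. Feed back the parity of each received payload and send it as the message. By Lemma 5, a payload output can be predicted from its context with error probability $o(1)$ as $k\to\infty$. The DUDE therefore changes an expected fraction $o(1)$ of the symbols, and its expected loss is at least $\delta-o(1)$. The constant rule $f=0$ has loss $o(1)$. Hence, uniformly in $n$,

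$$\bar R_{k,1}(\text{DUDE})\ge\delta-o(1). \qquad\square$$

The hypothesis on the columns in Theorem 1 cannot be dropped, even for invertible channels.

**Example 3.** Let $\mathcal A=\mathcal Z=\mathbb Z_3$ and $\mathbf\Pi(x,x)=\mathbf\Pi(x,x+1)=1/2$, with Hamming loss. This channel is invertible, and $\Delta=1/2$ is attained by the uniform distribution. For that distribution, the level in Section 3.2 is the constant $\lceil m\log_2(3/2)\rceil$. We may therefore take $\mathcal L$ to be a single point, and then $\theta=1$ as soon as $2^b\ge2V$. The minimax regret tends to $\Delta$ whenever $k\to\infty$ and $b\to\infty$, however slowly $b$ grows. □

These effects require lookahead. For the one-sided windows considered in [1] and a channel of rank $M$, the errors of the usual unbiased loss estimate are martingale differences under every strategy. For fixed $k$, the regret against that class remains $\mathcal O(n^{-1/2})$ even with unlimited feedback.

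Theorem 1 determines the leading term of the threshold, but leaves a gap of about $\frac32\log_2\ln k$ bits. Below the threshold, Theorems 3 and 6 bound the limiting regret by different powers of $2^b/\sqrt k$, and we do not know the correct power. We also do not know whether a computationally efficient denoiser attains the threshold.

## Appendix I: Proof of Lemma 5

Choose an output $z^*$ with $\gamma=\mathbf\Pi(x_+,z^*)-\mathbf\Pi(x_-,z^*)>0$. Represent the marker by independent uniform signs $y_1,\dots,y_h$, and condition on the offset. Each of the $k+1$ possible positions of $i$ in its frame would place the marker on an interval $\{t+1,\dots,t+h\}$ inside the window. Give that position the score

$$\Gamma(t)=\sum_{j=1}^hy_j\,1(Z_{t+j}=z^*).$$

At the true position, the summands are independent and have mean $\gamma/2$.

At a false position, the interval meets at most one marker when $k$ is large, and it does so at a nonzero shift $d$. Thus each $Z_{t+j}$ is either a noisy version of $y_{j+d}$ or an output outside the markers. The outputs outside the markers are jointly independent of the signs and of the noise on the markers. Order the summands by decreasing $j$ if $d>0$, and by increasing $j$ otherwise. They are then martingale differences bounded by 1.

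By the Hoeffding and Azuma inequalities, the true score exceeds $3h\gamma/8$ and all false scores are below $h\gamma/8$, except with probability at most $(k+1)e^{-h\gamma^2/128}$. Also, given a message bit, the number of occurrences of $z^*$ in its $h$ repetitions is within $h\gamma/4$ of its mean, except with probability at most $2e^{-h\gamma^2/8}$.

The rule selects the largest score and decodes each message bit by the nearer mean. Replacing the unavailable $Z_i$ by a fixed symbol changes each score and each count by at most 1. For large $k$, this does not affect the outcome on the events above. The total error probability is $\mathcal O(ke^{-h\gamma^2/128})=o(k^{-1/2})$. □

## Appendix II: Proof of Lemma 7

Write $Y=y(X)$. For pairs $(x,z)$ of positive probability, let

$$G(x,z)=-\ln\Pr(Y=y(x)\mid Z=z).$$

Then $E[G(X,Z)]=H(Y|Z)$. Since $Y$ has at most $N$ values, $\Pr(G(X,Z)>\ln N+s)\le e^{-s}$ for $s\ge0$. Hence $\|G(X,Z)\|_2\le\ln N+\sqrt2$.

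Let $\pi_{z^*}$ be a positive column, and let $Z^{(j)}$ be $Z$ with its $j$-th symbol replaced by $z^*$. The pair $(X,Z^{(j)})$ always lies in the domain of $G$. As $Z^{(j)}$ is a function of $Z_{\setminus j}$, Gibbs' inequality gives $E[G(X,Z^{(j)})]\ge H(Y|Z_{\setminus j})$. Therefore

$$I(Y;Z_j|Z_{\setminus j})\le E[G(X,Z^{(j)})]-E[G(X,Z)]=E[G(X,Z)\,\chi_j],$$

where

$$\chi_j=\frac{1(Z_j=z^*)}{\mathbf\Pi(X_j,z^*)}-1 .$$

Given $X$, the $\chi_j$ are independent, with mean zero and variance at most $1/\beta$. Summing over $j$ and applying Cauchy–Schwarz,

$$\sum_jI(Y;Z_j|Z_{\setminus j})\le\|G(X,Z)\|_2\,\Big\|\sum_j\chi_j\Big\|_2\le(\ln N+\sqrt2)\sqrt{m/\beta}. \qquad\square$$
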